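# The Worst-Case Accuracy of the Complexity Criterion along Deterministic Causal Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n$ invertible deterministic relations gives a target variable $n+1$ information equivalent candidates for its direct cause. The complexity criterion selects the candidate whose relation to the target takes the fewest operations. We ask what accuracy is guaranteed when the mechanisms are drawn independently from an unknown prior. If each mechanism is as likely as its inverse and commutation among the operations is transitive, the worst-case accuracy is exactly $\binom{2n}{n}4^{-n}\sim 1/\sqrt{\pi n}$. If commutation is not transitive, the criterion can do worse than a random guess for every $n$. For arbitrary priors and freely composing operations, the worst-case probability that complexity increases along the whole chain is exactly $1/(n+1)!$. The criterion is then at least as good as a guess for two candidates, but can be worse for any larger number.

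## 1 Introduction

This paper determines how often independent causal mechanisms can simplify each other by accident. If $X\rightarrow Y\rightarrow Z$ and $Y$ is a function of $X$, conditional independencies do not tell which of $X$ and $Y$ is adjacent to $Z$. Lemeire, Meganck, Cartella, Liu and Statnikov [1] choose the edge with the shorter description, charging a fixed cost for each operation in a formula. They assume that complexity does not decrease along a causal path. From simulations they conclude that accidental cancellation stays below probability one half, and that it becomes rarer as the range of functions widens.

We ask which part of this holds for *every* distribution of the mechanisms, and for any number of equivalent edges. The answer depends on which operations commute. A single commuting pair can push the error above one half. When mechanisms and their inverses are equally likely, only non-transitive commutation does harm. In all other cases the guaranteed accuracy is of order $n^{-1/2}$, against $1/(n+1)$ for a guess.

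We know of no earlier guarantee of this kind. Related work detects information equivalences [2], formulates independence of mechanisms with the uncomputable Kolmogorov complexity [3], or orients a single deterministic edge [4]. The number $\binom{2n}{n}4^{-n}$ comes from Sparre Andersen's theorem on symmetric sums of real numbers [5]. Its recent refinements [6, 7] also concern real sums. We need it for word length in a non-commutative group, which is not a sum of exchangeable increments. Theorems 3 and 4 identify exactly the partially commutative groups in which the bound survives.

Several tools are borrowed. Splitting a walk at its first minimum follows [8], and symmetric walks by homeomorphisms of the line are studied in [9]. Building an action on the line along a given word is a standard device for ordered groups, see for instance [10]. Alonso et al. [11] start from a left order and study the largest element of each ball. We go the other way and prescribe that element. Section 4 uses the tree geometry familiar from diffuse groups [12] and the weight-shifting argument of Motzkin and Straus [13].

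Section 2 sets up the model. Section 3 treats symmetric priors, and Section 4 arbitrary ones.

## 2 The problem

### 2.1 Mechanisms and their complexity

Mechanisms are composed from a finite non-empty set of invertible *operations* and their inverses. We write $fg$ for $f\circ g$, and $G$ for the resulting group.

**Assumption 1** *All identities in $G$ follow from cancelling an operation against its inverse and from the commutation of certain pairs of operations.*

So $G$ is a right-angled Artin group. Each operation has a positive cost, which its inverse shares. The *complexity* $K(f)$ is the least total cost of a word representing $f$. This is the operation count of [1, Eq. 7], with the cost of any constant included in that of its operation. Deleting all occurrences of an operation is a homomorphism. Hence the complexity of a word in some of the operations can be computed using those operations alone.

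The operations are *free* if no two commute. Commutation is *transitive* if it is an equivalence relation on the operations. In that case $G$ is a free product $A_1*\dots*A_r$ of free abelian groups, one for each class. Every element is then uniquely a product of non-trivial *syllables*, with neighbouring syllables in different factors. Its complexity is the sum of the cost-weighted $\ell^1$ norms of the syllables.

For example, $x+1$ and $x^3$ are free [14]. The operations $x+1$, $x^3$ and $x^5$ generate $\mathbb Z*\mathbb Z^2$ [15]. On the positive axis, $x^2$, $x^3$ and $x^5$ generate $\mathbb Z^3$.

### 2.2 Equivalent edges in a chain

For $n\ge1$, consider $X_n\rightarrow\dots\rightarrow X_1\rightarrow X_0\rightarrow Z$ with

$$X_{k-1}=f_k(X_k),\qquad Z=f_0(X_0)+E,$$

where $X_n$ is non-degenerate and $E$ is independent noise. All $X_k$ are information equivalent for $Z$, and

$$Z=S_k(X_k)+E,\qquad S_k=f_0f_1\cdots f_k .$$

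The $n+1$ candidates leave the same residual. We take the functions $S_k$ to be identified exactly, so the criterion minimizes $K(S_k)$.

**Assumption 2** *The mechanisms $f_0,\dots,f_n$ are independent, with a common prior $\mu$ on $G\setminus\{1\}$.*

The prior is *symmetric* if $\mu(f)=\mu(f^{-1})$ for all $f$.

**Definition 1** *The criterion errs if $K(S_k)<K(S_0)$ for some $k\le n$. Its accuracy $\mathrm{acc}_n(\mu)$ is the probability that it does not err.*

Ties are not counted as errors, so our counterexamples do not depend on how ties are broken. The positive results address ties explicitly. We put

$$u_n=\binom{2n}{n}4^{-n}=\prod_{i=1}^n\frac{2i-1}{2i}.$$

Since $(2i-1)/(2i)\ge i/(i+1)$, we have $u_n\ge1/(n+1)$, strictly for $n\ge2$.

## 3 The complexity criterion under symmetric priors

### 3.1 Ordering the mechanisms

A ball in a normed space has a supporting hyperplane at every boundary point. The first property provides a substitute in free products. The action it constructs, written $h\cdot x$, is auxiliary and unrelated to the values of the mechanisms.

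**Property 1** *Suppose that commutation is transitive and that the costs within each class are linearly independent over $\mathbb Q$. For every $g\ne1$ there is an action of $G$ on $\mathbb R$ by increasing homeomorphisms such that*

$$h\cdot0\ge g\cdot0\quad\Rightarrow\quad h=g\ \text{ or }\ K(h)>K(g). \tag{1}$$

**Proof** Write $g=s_m\cdots s_1$ in syllables, with $s_j\in A_{i(j)}$. Put $t_0=0$, $t_j=K(s_1)+\dots+K(s_j)$ and $I_j=[t_{j-1},t_j]$.

Define a homomorphism $\lambda_j:A_{i(j)}\to\mathbb R$ by sending each operation to minus its cost if its exponent in $s_j$ is negative, and to its cost otherwise. Then $\lambda_j(a)\le K(a)$ for all $a$, and $\lambda_j(s_j)=K(s_j)$. Linear independence makes $\lambda_j$ injective.

Let $\delta$ be a third of the smallest cost, and let $\varphi_j^t$ be the flow of the Lipschitz vector field

$$v_j(x)=\max\{0,\,1-\operatorname{dist}(x,I_j)/\delta\}.$$

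Its speed is 1 on $I_j$ and less than 1 elsewhere. If $j\ne j'$ and $i(j)=i(j')$, another interval of length at least $3\delta$ separates $I_j$ from $I_{j'}$. So the two flows have disjoint supports.

Let $a\in A_i$ act as the product of the maps $\varphi_j^{\lambda_j(a)}$ over all $j$ with $i(j)=i$. This defines an action of each factor, and therefore of the free product. For $a\in A_i\setminus\{1\}$ we have

$$a\cdot x\le x+K(a). \tag{2}$$

Equality requires an index $j$ with $i(j)=i$, $\lambda_j(a)=K(a)$ and $[x,x+K(a)]\subseteq I_j$. Also $s_j\cdot t_{j-1}=t_j$, so $g\cdot0=K(g)$.

Suppose that $h\cdot0\ge g\cdot0$ and $K(h)\le K(g)$. Write $h=a_l\cdots a_1$ in syllables and apply them successively to 0. Eq. 2 must be an equality at every step, and the intervals traversed tile $[0,K(g)]$. Each lies within one $I_j$. Consecutive ones lie in different $I_j$, because consecutive syllables belong to different factors.

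Hence the intervals traversed are exactly $I_1,\dots,I_m$. It follows that $a_j\in A_{i(j)}$ and $\lambda_j(a_j)=\lambda_j(s_j)$ for every $j$. By injectivity, $h=g$. ∎

The next property carries the argument of [8] over to such actions.

**Property 2** *Let $G$ act on $\mathbb R$ by increasing bijections, let $\mu$ be symmetric, and put $W_k=f_1\cdots f_k$. Define*

$$q_n=P(W_j\cdot0\ge0\text{ for }1\le j\le n),$$
$$z_n=P(W_j\cdot0>0\text{ for }1\le j<n,\ W_n\cdot0=0).$$

*Then, with $q_0=1$,*

$$\sum_{n\ge0}q_ns^n=(1-s)^{-1/2}\Big(1-\sum_{n\ge1}z_ns^n\Big)^{-1/2}. \tag{3}$$

*In particular $q_n\ge u_n$.*

**Proof** Define $p_n$ like $q_n$ with strict inequalities, and put $p_0=1$ and $W_0=1$. The map $W_k^{-1}$ is increasing. So $k$ is the first index at which $W_0\cdot0,\dots,W_n\cdot0$ attains its minimum exactly when

$$(f_k^{-1}\cdots f_{j+1}^{-1})\cdot0>0\quad(0\le j<k),\qquad (f_{k+1}\cdots f_j)\cdot0\ge0\quad(k<j\le n).$$

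The two conditions are independent. The first has probability $p_k$ by symmetry, and the second has probability $q_{n-k}$. Thus $\sum_{k=0}^np_kq_{n-k}=1$.

If $W_k\cdot0=0$ and $j>k$, then $W_j\cdot0\ge0$ is equivalent to $(f_{k+1}\cdots f_j)\cdot0\ge0$. Splitting at the first such $k\ge1$ gives $q_n=p_n+\sum_{k=1}^nz_kq_{n-k}$.

In terms of generating functions, $\hat p\hat q=1/(1-s)$ and $\hat p=(1-\hat z)\hat q$. This gives Eq. 3. Its first factor has coefficients $u_n$. Its second has constant term 1 and non-negative coefficients. ∎

### 3.2 Transitive commutation

**Theorem 3** *If commutation is transitive, then for all costs and all $n\ge1$,*

$$\inf_{\mu\text{ symmetric}}\mathrm{acc}_n(\mu)=\binom{2n}{n}4^{-n}.$$

*The lower bound holds conditionally on every value of $f_0$. If the costs within each class are linearly independent over $\mathbb Q$, as they always are for free operations, it holds even for the event that every candidate is either identical to $X_0$ or strictly more complex.*

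**Proof** First take linearly independent costs. Condition on $f_0=g$ and use the action of Property 1. By Property 2, with probability at least $u_n$ we have $W_k\cdot0\ge0$ for all $k\le n$. On this event $S_k\cdot0=g\cdot(W_k\cdot0)\ge g\cdot0$. By Eq. 1, either $K(S_k)>K(S_0)$, or $W_k=1$ and $X_k=X_0$.

General costs are limits of linearly independent ones, and the complexity of a fixed element is continuous in the costs. An outcome that is an error for the limiting costs is therefore an error for all sufficiently close costs. Fatou's lemma bounds its probability by $1-u_n$.

For sharpness, fix an operation $a$ and let $\mu$ be uniform on $\{a^j:N\le|j|<2N\}$. Write $f_k=a^{j_k}$ and $\sigma_k=j_1+\dots+j_k$. By symmetry we may condition on $j_0>0$. If all $\sigma_k\ge0$, there is no error. Otherwise the first negative $\sigma_k$ satisfies $-2j_0\le-2N<\sigma_k<0$. Then $|j_0+\sigma_k|<j_0$, and the criterion errs.

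So the accuracy equals $q_n$ for the translation action of $\langle a\rangle$. Here $z_k\le P(\sigma_k=0)\le1/(2N)$, and Eq. 3 gives $q_n\to u_n$ as $N\to\infty$. ∎

These extremal priors spread over arbitrarily many mechanisms. A wide range of functions does not by itself improve the guarantee.

### 3.3 Non-transitive commutation

**Theorem 4** *If commutation is not transitive, then for all costs and all $n\ge1$ there is a symmetric prior on four mechanisms with $\mathrm{acc}_n(\mu)<1/(n+1)$.*

**Proof** There are operations $a,b,t$, with costs $\alpha,\beta,\tau$, such that $t$ commutes with $a$ and $b$, while $a$ and $b$ do not commute. Choose integers $M,N$ with $M\tau>n\beta$ and $2N\alpha>nM\tau$. Put $h=a^Nba^{-N}$ and let $\mu$ be uniform on the four elements $h^{\pm1}t^{\pm M}$.

Then $S_k=h^it^{Mj}$, where $i$ and $j$ are the positions of two independent simple random walks after $k+1$ steps, and

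$$K(h^it^{Mj})=2N\alpha\,\mathbf 1_{i\ne0}+|i|\beta+|j|M\tau .$$

We have $|i|,|j|\le n+1$. By the choice of $M$ and $N$, this complexity is below $K(S_0)=2N\alpha+\beta+M\tau$ whenever $i=0$ or $j=0$.

A simple random walk avoids 0 during its first $n+1$ steps with probability $u_m$, where $m=\lfloor(n+1)/2\rfloor$ [16, Section III.3]. Hence

$$\mathrm{acc}_n(\mu)\le u_m^2=\frac1{2m+1}\prod_{i=1}^m\frac{(2i-1)(2i+1)}{(2i)^2}<\frac1{n+1}.\qquad∎$$

## 4 Complexity increase under arbitrary priors

We now drop symmetry. Read with the complexity $K$, the Complexity Increase Assumption of [1] becomes the following event.

**Definition 2** *Complexity increases along the chain if, for all $0\le i<j\le n$,*

$$K(f_i\cdots f_j)\ \ge\ \max\{K(f_{i+1}\cdots f_j),\,K(f_i\cdots f_{j-1})\}. \tag{4}$$

On this event the criterion does not err.

### 4.1 Compatible mechanisms

In this subsection the operations are free. The Cayley graph of $G$, with the costs as edge lengths, is then a tree, and $K(x)$ is the distance from 1 to $x$. Define the *shadow* of $f\ne1$ as

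$$H(f)=\{x\in G:K(f^{-1}x)\le K(x)\}.$$

It consists of the $x$ for which the path $[1,x]$ contains the midpoint of $[1,f]$. We use two facts.

(a) If $H(f)$ meets $H(g)$ and $K(f)\le K(g)$, then $H(g)\subseteq H(f)$. Indeed, both midpoints lie on one path from 1, and that of $f$ is no further along.

(b) $H(f)$ and $H(f^{-1})$ are disjoint. Otherwise the two midpoints would coincide. Since $f$ maps $[1,f^{-1}]$ onto $[f,1]$, it would fix that point. But a free group acts freely on its Cayley tree.

We write $f\rhd g$ if $H(f^{-1})\cap H(g)=\emptyset$. By (b), $f\rhd f$ always holds.

**Property 5** *If $f_0\rhd f_1\rhd\dots\rhd f_n$, all inequalities in Eq. 4 hold strictly.*

**Proof** Suppose $x\in H(f_{i+1})$. Then $x\notin H(f_i^{-1})$, so $K(f_ix)>K(x)$, and this implies $f_ix\in H(f_i)$. Starting from $f_j\in H(f_j)$, downward induction on $i$ gives $K(f_i\cdots f_j)>K(f_{i+1}\cdots f_j)$.

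The relation $f\rhd g$ is equivalent to $g^{-1}\rhd f^{-1}$. The same argument applied to $f_n^{-1},\dots,f_0^{-1}$ gives the other inequalities. ∎

For a finitely supported non-negative measure $\nu$ on $G\setminus\{1\}$, with total mass $\|\nu\|$, put

$$\pi_n(\nu)=\sum_{f_0\rhd\dots\rhd f_n}\nu(f_0)\cdots\nu(f_n).$$

**Property 6** $\ \pi_1(\nu)\ge\|\nu\|^2/2$.

**Proof** We may assume $\|\nu\|=1$. For $f\ne g$, let $c(f,g)\in\{0,1,2\}$ count how many of $f\rhd g$ and $g\rhd f$ fail. We must show that

$$D(\nu)=\sum_{\{f,g\}}c(f,g)\,\nu(f)\nu(g)\le\tfrac12,$$

where the sum is over unordered pairs of distinct elements.

Among the probability measures on a fixed finite set, take a maximizer of $D$ with smallest support. If $c(f,g)=0$ for two elements of the support, then $D$ is affine under transfers of weight between them. One of them could be removed without decreasing $D$. So $c\ge1$ on all pairs in the support.

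We claim that the pairs in the support with $c=2$ are disjoint. Suppose that $c(f,g)=c(f,h)=2$ with $g\ne h$. After exchanging $g$ and $h$ if necessary, $g\rhd h$ fails. Then consecutive sets in the list

$$H(h^{-1}),\ H(f),\ H(g^{-1}),\ H(h),\ H(f^{-1}),\ H(g)$$

meet. Let $e$ be a least complex element among $f,g,h$. Exactly two sets stand between $H(e)$ and $H(e^{-1})$ in the list. By (a), one is contained in $H(e)$ and the other in $H(e^{-1})$. These two sets meet, which contradicts (b).

By the claim, the sum of $\nu(f)\nu(g)$ over the pairs with $c=2$ is at most $\frac12\sum_f\nu(f)^2$. Therefore

$$D(\nu)\le\tfrac12\Big(1-\sum_f\nu(f)^2\Big)+\tfrac12\sum_f\nu(f)^2=\tfrac12.\qquad∎$$

For tournaments, the analogue of the next bound follows from the existence of Hamilton paths, as recalled in [17]. That argument is unavailable here, since two mechanisms can be incompatible in both orders.

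**Property 7** $\ \pi_n(\nu)\ge\|\nu\|^{n+1}/(n+1)!$ *for all $n\ge1$.*

**Proof** We use induction, starting from Property 6. Let $n\ge2$ and $\|\nu\|=1$. Put

$$d(f)=\sum_{f_0\rhd f}\nu(f_0),\qquad w(f)=\sum_{f\rhd f_2\rhd\dots\rhd f_n}\nu(f_2)\cdots\nu(f_n).$$

Lay out the support on $[0,1]$ as intervals of lengths $\nu(f)$, in order of decreasing $d$. Then $d$ and $w$ become step functions, and $\pi_n(\nu)=\int_0^1d(x)w(x)\,dx$.

Let $\nu_t$ be the part of $\nu$ laid out on $[0,t]$. The induction hypothesis and Property 6 give

$$\int_0^tw\ \ge\ \pi_{n-1}(\nu_t)\ \ge\ \frac{t^n}{n!},\qquad \int_t^1d\ \ge\ \pi_1(\nu-\nu_t)\ \ge\ \frac{(1-t)^2}2 .$$

The function $d$ is a non-negative combination of indicators of intervals $[0,t]$. Using the first inequality, then Fubini's theorem, then the second inequality, we obtain

$$\begin{aligned}
\pi_n(\nu)&\ge\int_0^1d(x)\frac{x^{n-1}}{(n-1)!}\,dx=\int_0^1\frac{t^{n-2}}{(n-2)!}\int_t^1d(x)\,dx\,dt\\
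&\ge\int_0^1\frac{t^{n-2}(1-t)^2}{2\,(n-2)!}\,dt=\frac1{(n+1)!}.\qquad∎
\end{aligned}$$

### 4.2 The probability of complexity increase

**Theorem 8** *Let the operations be free. For all costs and every prior, complexity increases strictly along the chain with probability at least $1/(n+1)!$. In particular,*

$$P\big(K(f_0f_1)>K(f_0)\big)\ge\tfrac12 .$$

*If there are at least two operations, the constant $1/(n+1)!$ is best possible for every $n$, even for non-strict increase.*

**Proof** Apply Property 7 to the restrictions of $\mu$ to finite sets whose mass tends to 1. Property 5 then gives the lower bound.

For sharpness, take operations $a,b$ and rescale their costs to $1,\beta$. Choose integers $R>n\beta+n+1$ and $L\ge1$. Put $Y=R^{L+1}$, $N=(n+1)Y$, and

$$h_y=a^Nba^{y-N}\qquad(1\le y<N).$$

The product $h_{y_0}\cdots h_{y_k}$ has the reduced form $a^Nba^{y_0}b\cdots a^{y_{k-1}}ba^{y_k-N}$. So for $1\le k\le n$,

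$$K(h_{y_0}\cdots h_{y_k})-K(h_{y_0})=k\beta+y_0+\sum_{i<k}y_i-y_k .$$

By the choice of $R$,

$$y_k\ge R\max_{i<k}y_i\quad\Rightarrow\quad K(h_{y_0}\cdots h_{y_k})<K(h_{y_0}). \tag{5}$$

Let $\mu_L$ be the law of $h_y$ with $y$ uniform on $\{R,R^2,\dots,R^L\}$. Applied to consecutive pairs of mechanisms, Eq. 5 shows that Eq. 4 requires $y_0\ge y_1\ge\dots\ge y_n$. The probability of this event tends to $1/(n+1)!$ as $L\to\infty$. ∎

### 4.3 Limits of the guarantee

With free operations and two candidates, the criterion is thus never worse than a guess. Neither condition can be dropped.

**Theorem 9** *For all costs the following hold.*

1. *If some two operations commute, there is a prior with $\mathrm{acc}_1(\mu)=4/9$.*
2. *If the operations are free and there are at least two, then for every $n\ge2$ there is a prior with $\mathrm{acc}_n(\mu)<1/(n+1)$. Moreover,*

$$\inf_\mu\mathrm{acc}_n(\mu)\le2^{-(n+1)}\Big(1+\sum_{j=1}^{n+1}\frac1j\Big). \tag{6}$$

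**Proof** (1) The vectors $v_1=(1,4)$, $v_2=(-3,-2)$ and $v_3=(3,-4)$ have $\ell^1$ norms 5, 5 and 7. The sums $v_1+v_2$, $v_1+v_3$ and $v_2+v_3$ have norms 4, 4 and 6. So $\|v_i+v_j\|_1<\|v_i\|_1$ for five of the nine ordered pairs, and the opposite strict inequality holds for the other four.

Let $a,b$ commute, with costs $\alpha,\beta$. Represent $(x,y)$ by $a^{\lfloor Nx/\alpha\rfloor}b^{\lfloor Ny/\beta\rfloor}$. The complexities of the three mechanisms and of their pairwise products are $N$ times the corresponding norms, up to a bounded error. For large $N$, the uniform prior has accuracy $4/9$.

(2) Keep the notation of the proof of Theorem 8, and put $s=a^Nba^Yb^{-1}a^{-N}$. Draw each mechanism from $\mu_L$ with probability $p$, and take $s$ otherwise. For $1\le m\le n$ and $1\le y\le R^L$,

$$s^mh_y=h_{y+mY}.$$

Suppose the sequence $f_0,\dots,f_n$ begins with $j\ge0$ draws from $\mu_L$, then $m\ge1$ copies of $s$, then a draw $h_y$ from $\mu_L$. If $j=0$, the criterion errs because $K(h_{y+mY})<2N+\beta<K(s)$. If $j\ge1$, it errs by Eq. 5.

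So an error can only be avoided if, for some $0\le j\le n+1$, the sequence consists of $j$ draws from $\mu_L$ followed by copies of $s$ alone. When $j\ge1$, Eq. 5 also requires $y_0$ to be largest among the $j$ indices. As $L\to\infty$, the conditional probability of this tends to $1/j$. Hence

$$\inf_\mu\mathrm{acc}_n(\mu)\le(1-p)^{n+1}+\sum_{j=1}^{n+1}\frac{p^j(1-p)^{n+1-j}}j .$$

Taking $p=1/2$ gives Eq. 6. Its right side is $37/192<1/4$ for $n=3$, and at most $(n+2)2^{-(n+1)}<1/(n+1)$ for $n\ge4$. For $n=2$, taking $p=2/3$ gives $23/81<1/3$. ∎

The first kind of failure already occurs for monomials and roots. Give $x^2$, $x^3$ and $x^5$ unit cost, and draw the mechanisms uniformly from $x^{30}$, $x^{2/15}$, $x^{3/10}$ and $x^{5/6}$. Each takes three operations, while the composition of two different ones takes two. The criterion selects the indirect cause with probability $3/4$.

Table 1 collects the bounds.

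| Number of candidates | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Random guess | 50% | 33.3% | 25% | 10% |
| Symmetric prior, transitive commutation | 50% | 37.5% | 31.25% | 18.5% |
| Symmetric prior, non-transitive commutation | ≤ 25% | ≤ 25% | ≤ 14.1% | ≤ 6.1% |
| Arbitrary prior, two or more free operations | 50% | ≤ 28.4% | ≤ 19.3% | ≤ 0.4% |

Table 1: Worst-case accuracy of the complexity criterion, from Theorems 3, 4, 8 and 9.

## 5 Conclusions

Independent choice of the mechanisms does not by itself protect the complexity criterion against cancellation. For two candidates, the criterion matches or beats a guess under every prior exactly when no two operations commute. For any fixed number of candidates, it does so under every symmetric prior exactly when commutation is transitive, and its worst-case accuracy is then $\binom{2n}{n}4^{-n}$.

For arbitrary priors on two or more free operations and $n\ge2$, we have not determined the exact worst-case accuracy. It lies between $1/(n+1)!$ and the bound of Eq. 6. Non-invertible mechanisms, identities other than commutation, and estimation error are outside the model.
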